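# Private Federated Offline Reinforcement Learning: The Minimax Rate for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hospitals that learn a dynamic treatment regime together must protect their patients and can afford only a few rounds of exchange. We determine the joint cost of these two constraints. Suppose that $K$ sites each hold $n$ trajectories from a common linear Markov decision process with horizon $H$. Their messages must be differentially private but may have any length. When the feature dimension is at least logarithmic in $Kn$, the minimax suboptimality after $R<H$ rounds has rate $(Kn)^{-1/2}+n^{-\alpha_R}$. The exponent $\alpha_R$ is explicit and depends on how often two treatments are nearly tied. With no assumption on ties, $\alpha_R=(R+1)/2$, so one round matches pooled data only up to about $n$ sites. A polynomial-time algorithm attains the rate, and the lower bound covers every private protocol. Neither constraint is costly alone: the pooled rate is attained by $H$ private rounds, and by one round in which each site also discloses $H$ raw transitions.

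## 1 Introduction

A dynamic treatment regime (DTR) adapts a sequence of treatments to the evolving state of a patient (Murphy, 2003; Robins, 2004). Offline reinforcement learning (RL) can estimate such a regime from medical records, but the records of one hospital are often too few. Hospitals therefore form networks that exchange summaries of their data. Each exchange needs review at every site, so methods with one or two rounds are preferred.

Zhou et al. (2022) gave a one-round method, FDTR, for a multi-site linear Markov decision process (MDP) in which part of the reward is common to all sites. They remark that further rounds bring no statistical gain there, and they ask for communication-efficient methods in more general models.

Two issues remain. First, the transitions in their model have no common part. Other hospitals then carry no information on how a treatment changes the patient's next state, and their value functions are projected out of the estimating equations. Second, privacy motivates the use of summaries but is not imposed on them. We let the sites share their dynamics, impose differential privacy, and ask how good a regime can be learned in $R$ rounds.

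### 1.1 Overview of the Proposed Model and Algorithm

There are $K$ sites with $n$ trajectories each, and $N=Kn$. A margin exponent $\gamma\ge0$ controls the frequency of near-ties between the two best actions. The value $\gamma=0$ imposes nothing, and $\gamma=1$ holds when the gap between these actions has a bounded density. Define

$$
\alpha_0=\tfrac12,\qquad \alpha_{t+1}=\max\Big\{\big(1+\tfrac\gamma2\big)\alpha_t+\tfrac12,\ (1+\gamma)\alpha_t\Big\}. \tag{1}
$$

We show that the minimax rate is $N^{-1/2}+n^{-\alpha_R}$ for $R<H$ and $N^{-1/2}$ for $R\ge H$. Table 1 lists the resulting limits on the size of a network.

| Margin | $R=1$ | $R=2$ | $R=3$ | $R\ge H$ |
|---|---|---|---|---|
| $\gamma=0$ | $n$ | $n^2$ | $n^3$ | no limit |
| $\gamma=1$ | $n^{3/2}$ | $n^4$ | $n^9$ | no limit |
| $\gamma=2$ | $n^2$ | $n^8$ | $n^{26}$ | no limit |

*Table 1. The largest order of $K$ at which $R$ private rounds attain the pooled rate, for $H>3$.*

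Our algorithm splits the Bellman backup into a linear part and a remainder. The linear part is pooled across sites. The remainder is supported on near-ties, and each site estimates it from its own patients. The lower bound shows that, in the worst case, the rest of the network cannot improve the rate of this local estimate without another round.

### 1.2 Related Work

Without privacy, Woo et al. (2024) obtain linear speedup for tabular offline RL in $\widetilde O(H)$ rounds. Salgia and Chi (2024) bound the number of rounds from below for a class of Q-learning algorithms. The lower bounds of Ziomek et al. (2022) and Shihab (2026) come from limited bandwidth or network locality. Qiao and Wang (2023) study offline RL with a trusted curator, and the preprint *Effective Participation* (2026) studies the cost of privacy noise in federated linear MDPs. Our privacy model, in which patients trust only their own site, follows Lowy and Razaviyayn (2023) and Cai et al. (2024). To our knowledge, none of these works gives the minimax rate as a function of the number of private rounds.

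For smooth parametric models, averaging attains the pooled rate when $K\lesssim n$ (Zhang et al., 2013), and surrogate likelihoods gain a factor $n^{-1/2}$ per round (Jordan et al., 2019). DTRs are nonsmooth because of the maximum over actions (Robins, 2004; Laber et al., 2014). Our algorithm combines the surrogate idea with recentered Bellman updates (Wainwright, 2019) and the view of policy iteration as Newton's method (Puterman and Brumelle, 1979). Our margin condition is of the kind used by Qian and Murphy (2011) and Farahmand (2011).

Interaction is known to matter under local privacy, where each party holds one record (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020; Joseph et al., 2020). A site with many records is more powerful, since it can run any centrally private algorithm on them. Our hard instance borrows the masked parities of Kasiviswanathan et al. (2011) and the chain structure of pointer chasing (Nisan and Wigderson, 1993). Combining a hybrid argument with the orthogonality of parities is an idea of Cheu and Ullman (2021).

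### 1.3 Our Contributions

Our main contribution is a lower bound for all private protocols, for every $R<H$ and every margin exponent (Theorem 3). It allows unlimited messages, unlimited computation and reuse of the same patients in all rounds. It holds even when all sites run the same randomized trial. The second contribution is a matching algorithm (Theorem 2). We also show that the loss is caused by privacy and not by bandwidth (Proposition 1). Finally, when no site can learn on its own, fewer than $H$ rounds can require exponentially many sites (Theorem 4).

Section 2 gives the model, Section 3 the algorithm and Section 4 the results. Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Multi-site MDP Model with Privacy Constraints

We write $\|\cdot\|$ for the Euclidean or operator norm and $W^+$ for the Moore–Penrose inverse. The state space is $\mathcal S$, and the action set $\mathcal A$ is finite. A known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ satisfies $\|\phi\|\le1$. All sites share a linear MDP (Jin et al., 2020) with rewards in $[0,1]$:

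$$
\mathbb P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad \mathbb E[r_h\mid x_h=x,a_h=a]=\langle\phi(x,a),\theta_h\rangle .
$$

Site $k$ holds a dataset $\mathcal D_k$ of $n\ge5H^2$ trajectories generated by its own Markov behavior policy. All trajectories are independent. We write $\mathbb E_k$ and $\mathbb P^k$ for expectation and probability at site $k$, and set $\phi_h=\phi(x_h,a_h)$.

Let $Q_h^*$ and $V_h^*$ be the optimal value functions. Put $\operatorname{SubOpt}(\pi;x)=V_1^*(x)-V_1^\pi(x)$, and let $\operatorname{SubOpt}(\pi)$ be its average over the initial state. Let $\operatorname{gap}_h(x)$ be the difference between the two largest entries of $Q_h^*(x,\cdot)$. We assume the following at every site, with $M\ge1$.

**(A1) Well-explored data.** $\Sigma_h^k:=\mathbb E_k[\phi_h\phi_h^\top]\succeq\kappa^{-1}I_d$ for all $h$.

**(A2) Margin.** $\mathbb P^k\{\operatorname{gap}_h(x_h)\le u\}\le(Mu)^\gamma$ for all $u>0$ and $2\le h\le H$.

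Condition (A1) is the coverage condition in Corollary 1 of Zhou et al. (2022). Condition (A2) concerns only the steps whose maxima enter a Bellman backup.

**Definition 1 (Private protocol).** The transcript $\Pi_0$ consists of public randomness. In round $t=1,\dots,R$, all sites publish messages simultaneously. The message of site $k$ is drawn from an arbitrary kernel given $(\mathcal D_k,\Pi_{t-1})$, and appending the messages gives $\Pi_t$. Site 1 then computes a policy $\widehat\pi$ from $\Pi_R$ and its own raw data. The protocol is *$(\varepsilon,\delta)$-private* if

$$
\mathbb P(\Pi_R\in E\mid\mathcal D)\le e^\varepsilon\,\mathbb P(\Pi_R\in E\mid\mathcal D')+\delta
$$

for every event $E$, whenever $\mathcal D=(\mathcal D_1,\dots,\mathcal D_K)$ and $\mathcal D'$ differ in one trajectory.

Private coins that a site keeps between rounds can be absorbed into its kernels. A coordinating server is a special case, and FDTR has the communication pattern of $R=1$. The minimax risk is

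$$
\operatorname{Risk}_R=\sup_{(\mathcal S,\mathcal A,\phi)}\ \inf_{\text{private protocols}}\ \sup\ \mathbb E\operatorname{SubOpt}(\widehat\pi),
$$

where the inner supremum is over MDPs and behavior policies that satisfy (A1) and (A2).

## 3 Private Federated Dynamic Treatment Regimes Algorithm

For $w\in\mathbb R^d$, let $V_w(x)=\max_a\phi(x,a)^\top w$ and $T_hw=\theta_h+\int V_w\,d\mu_h$. Then $Q_h^*=\phi^\top w_h^*$, where $w_{H+1}^*=0$ and $w_h^*=T_hw_{h+1}^*$. A site must speak before it knows the vector $w$ at which its backup will be needed. It therefore linearizes at a provisional decision rule $\pi$. Define

$$
\Delta(x;w,\pi)=V_w(x)-\phi(x,\pi(x))^\top w,\qquad v_h(w,\pi)=\int\Delta(\cdot\,;w,\pi)\,d\mu_h,
$$

$$
b_h^j=\mathbb E_j[\phi_hr_h],\qquad J_h^j(\pi)=\mathbb E_j\big[\phi_h\,\phi(x_{h+1},\pi(x_{h+1}))^\top\big].
$$

For any two sites $j$ and $k$,

$$
\Sigma_h^jT_hw=b_h^j+J_h^j(\pi)w+\Sigma_h^jv_h(w,\pi),\qquad \mathbb E_k[\phi_h\Delta(x_{h+1};w,\pi)]=\Sigma_h^kv_h(w,\pi). \tag{2}
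$$

Thus site $j$ can publish $\Sigma_h^j$, $b_h^j$ and $J_h^j(\pi)$ in advance, and site $k$ can later estimate the remainder on its behalf.

Each site divides its data into $5H^2$ blocks of $n_0=\lfloor n/(5H^2)\rfloor$ trajectories. Let $F$ be a vector or matrix function of a trajectory. The *private mean* $\mathsf{PM}_B^k[F]$ clips $F$ to Euclidean (Frobenius) norm $B$ and averages it over an unused block of site $k$. It then adds independent Gaussian noise of standard deviation $2B\varsigma/n_0$ to each entry, where $\varsigma=2\sqrt{\log(2/\delta)}/\min\{\varepsilon,1/2\}$.

For a confidence parameter $\xi\in(0,1)$ and a large absolute constant $C$, set

$$
L_0=CdH^2\varsigma\log(2dHN/\xi),\qquad L_1=200M\kappa^3H^2L_0,\qquad L=HL_1^6 .
$$

With $\Psi(e)=e\min\{e^\gamma,\sqrt{e^\gamma/n}\}$, the target accuracies $\rho_t$ are given by

$$
e_0=L_1n^{-1/2},\qquad e_t=L_1\max\{\Psi(e_{t-1}),N^{-1/2}\},\qquad \rho_t=e_t/(2M).
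$$

All coefficient vectors at step $H+1$ are zero.

**Algorithm 1 (Private local estimate, at site $k$).**

1. For each $h$, set $\widehat\Sigma_h^k=\mathsf{PM}_1^k[\phi_h\phi_h^\top]$ and $\widehat b_h^k=\mathsf{PM}_1^k[\phi_hr_h]$.
2. For $h=H,\dots,1$, with $w=u_{h+1}^{k,0}$, set $u_h^{k,0}=(\widehat\Sigma_h^k)^+\big(\widehat b_h^k+\mathsf{PM}_{2H}^k[\phi_hV_w(x_{h+1})]\big)$.

**Algorithm 2 (PFDTR, at site $k$).** Run Algorithm 1. Then do the following for $t=1,\dots,R$.

1. Let $\pi_h^k$ be greedy for $u_h^{k,t-1}$, with ties broken in a fixed order. For each $h$, publish $u_h^{k,t-1}$, $\widehat\Sigma_h^k$, $\widehat b_h^k$ and
$$\widehat J_h^k=\mathsf{PM}_1^k\big[\phi_h\,\phi(x_{h+1},\pi_{h+1}^k(x_{h+1}))^\top\big].$$
2. Average the published moments over the sites to obtain $\bar\Sigma_h$, $\bar b_h$ and $\bar J_h$.
3. For $h=H,\dots,1$, with $w=u_{h+1}^{k,t}$, set $u_h^{k,t}=\bar\Sigma_h^+(\bar b_h+\bar J_hw+\widehat c\,)$. Here $\widehat c=0$ if $e_{t-1}^\gamma<1/n$, and otherwise
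$$\widehat c=\mathsf{PM}^k_{16\kappa\rho_{t-1}}\Big[\frac1K\sum_{j=1}^K\widehat\Sigma_h^j(\widehat\Sigma_h^k)^+\phi_h\,\Delta(x_{h+1};w,\pi_{h+1}^j)\Big].$$

Output the policy $\widehat\pi^k$ that is greedy for $u^{k,R}$.

For $R\le H$, a site uses at most $3H+2HR\le5H^2$ blocks. It sends $O(d^2H)$ numbers per round and runs in polynomial time.

## 4 Theoretical Analysis

We begin with a benchmark. Given $H$ rounds, the sites can run Algorithm 1 jointly, one step per round, replacing each private mean by its average over the sites.

**Theorem 1 (Suboptimality with $H$ rounds).** *This protocol is $(\varepsilon,\delta)$-private. Under (A1), with probability at least $1-\xi$, its greedy policy satisfies $\operatorname{SubOpt}(\widehat\pi;x)\le L/\sqrt N$ for all $x$.*

**Theorem 2 (Suboptimality of PFDTR).** *Let $1\le R<H$. Algorithm 2 is $(\varepsilon,\delta)$-private, even if its output policies are published. Under (A1) and (A2), with probability at least $1-\xi$, for all $k$ and $x$,*

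$$
\operatorname{SubOpt}(\widehat\pi^k;x)\le\frac{L}{\sqrt N}+\Big(\frac Ln\Big)^{\alpha_R}.
$$

The factor $L$ does not depend on $R$ or $\gamma$. The second term does not decrease when sites are added. Our main result shows that this is unavoidable.

**Theorem 3 (Lower bound for all private protocols).** *There is an absolute constant $C_0$ with the following property. Suppose that*

$$
d\ge C_0\{\varepsilon+\log(NH)\},\qquad \delta\le\sqrt n/N,\qquad \kappa\ge2d,\qquad M\ge4. \tag{3}
$$

*Then $\operatorname{Risk}_R\ge1/(64\sqrt N)$ for every $R$. Moreover, for every $1\le R<H$ and $\gamma\ge0$,*

$$
\operatorname{Risk}_R\ge\frac14\Big(\frac1{L'n}\Big)^{\alpha_R},\qquad L'=(16dH)^{12}.
$$

*These bounds hold with two actions, assigned uniformly at random at every site. They remain true if the data of site 1 are public from the start.*

**Remark 1.** Condition (3) includes the customary range $\delta\le1/N$. It also allows very weak privacy, with $\varepsilon$ proportional to $d$.

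**Remark 2.** In the hard instance, the best treatment at each step depends on a hidden set of covariates, which we call a key. The data of one site are too few to identify any key. The network could estimate the key of step $h$ by averaging one statistic, but that statistic is determined by the key of step $h+1$. A raw record is informative about all candidate statistics at once, whereas a private message is informative about a negligible fraction of them. The network therefore learns one key per round.

**Corollary 1 (Minimax rate and number of rounds).** *Fix $H,\gamma,M,\varepsilon$ and $\omega>0$. Let $n\to\infty$ with $K=\lceil n^\omega\rceil$, $\delta=1/N$ and $\kappa=n^{o(1)}$, subject to (3). Then*

$$
\operatorname{Risk}_R=\begin{cases}n^{-\min\{\alpha_R,\,(1+\omega)/2\}+o(1)},&1\le R<H,\\ n^{-(1+\omega)/2+o(1)},&R\ge H.\end{cases}
$$

*In particular, the pooled exponent is attained if and only if $R\ge H$ or $\omega\le2\alpha_R-1$.*

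This follows from Theorems 1–3 with $\xi=1/N$, since the suboptimality never exceeds $H$. For $\gamma=0$, exactly $\min\{H,\lceil\omega\rceil\}$ rounds are needed. For any $\gamma>0$, the exponents grow geometrically, and the number of rounds is logarithmic in $\omega$ until it reaches $H$.

The next result shows that message length plays no role in this loss.

**Proposition 1 (One round with a few raw records).** *Assume (A1) and $n\ge L$. Let each site publish its first message in Algorithm 2 together with $H$ raw transitions. From this single round one can compute a policy that, with probability at least $1-2\xi$, satisfies $\operatorname{SubOpt}(\widehat\pi;x)\le L/\sqrt N$ for all $x$.*

If the disclosed records are chosen at random, this protocol is $(\varepsilon,\delta+H/n)$-private. Some restriction on $\delta$ is therefore necessary in Theorem 3.

### 4.1 Extension to Poorly Explored Data

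Federation matters most when $n\lesssim\kappa$, so that no site can learn alone. In that regime, the error floor no longer decreases with $n$.

**Theorem 4 (Lower bound under poor coverage).** *Assume (3), $\gamma=0$ and $1\le R<H$. Then, with at most four actions and identically distributed sites,*

$$
\operatorname{Risk}_R\ge\frac18\left(\frac{\min\{1,\kappa/(2dn)\}}{(16dH)^4}\right)^{(R+1)/2}.
$$

For example, fix $H$ and $\varepsilon$, take $\delta=1/N$, let $n$ be polynomial in $d$, and let $\kappa=2dn$. Consider a target accuracy equal to half this bound. By Theorem 1, $H$ rounds reach it with a number of sites polynomial in $d$. With $H-1$ rounds, $e^{\Omega(d)}$ sites are needed.

## 5 Discussion

When hospitals share their dynamics, a private one-shot analysis stops improving in the worst case once the network exceeds $n^{\max\{1+\gamma/2,\gamma\}}$ sites. The cause is the presence of near-ties between treatments, which also make inference for DTRs nonregular.

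The results have several limits. We have not optimized the polynomial factors $L$ and $L'$, and PFDTR takes $\kappa$, $M$ and $\gamma$ as inputs. The rate for $d\ll\log N$ remains open. Our notion of privacy is information-theoretic, so cryptographic emulation of a trusted curator is not covered. Finally, the lower bounds apply to any heterogeneous model that contains ours, but the matching algorithm assumes a common MDP that is well explored at each site.

# Supplementary Material

## S1 Proof of Theorem 1

**Privacy.** Each trajectory enters at most one private mean, whose query depends only on the outputs of earlier private means. Changing that trajectory does not affect the earlier outputs. Given them, the affected mean has sensitivity $2B/n_0$, so it is $(\varepsilon,\delta)$-private by the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1). Everything afterwards is post-processing. The same argument covers Algorithm 2 and its outputs.

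**Error propagation.** Let $|w|_\phi=\sup_{x,a}|\phi(x,a)^\top w|$. By (A1), $|w|_\phi\le\|w\|\le\sqrt\kappa\,|w|_\phi$. Since $\mathbb P_h$ is a probability kernel, $T_h$ is nonexpansive in $|\cdot|_\phi$.

Let $\rho\le1$. Suppose that a backward recursion with $u_{H+1}=0$ satisfies, for every $h$,

$$
|u_{h+1}-w_{h+1}^*|_\phi\le\rho\quad\Longrightarrow\quad\|u_h-T_hu_{h+1}\|\le\rho/H. \tag{S1}
$$

Induction gives $|u_h-w_h^*|_\phi\le(H+1-h)\rho/H\le\rho$. A greedy action then loses at most $2\rho$ in $Q_h^*$, so the greedy policy has suboptimality at most $2H\rho$. Under the premise of (S1), $w=u_{h+1}$ satisfies

$$
|V_w|\le2H,\qquad \|w\|\le2H\sqrt\kappa,\qquad\|T_hw\|\le2H\sqrt\kappa. \tag{S2}
$$

**Accuracy.** The claim is trivial if $N<L_1^2$. Otherwise, work on the event of Lemma S1 and put $\rho=L_1/(2M\sqrt N)$. Let $\Sigma_h$ be the average of the $\Sigma_h^k$. Then $\|\bar\Sigma_h-\Sigma_h\|\le L_0/\sqrt N\le1/(2\kappa)$, so $\|\bar\Sigma_h^{-1}\|\le2\kappa$.

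Assume the premise of (S1). By (S2), no clipping occurs. Since $\Sigma_hT_hw$ is the average over sites of $\mathbb E_k[\phi_h(r_h+V_w(x_{h+1}))]$,

$$
\|u_h-T_hw\|\le2\kappa\,\frac{L_0}{\sqrt N}\,\big(1+2H+2H\sqrt\kappa\big)\le\frac\rho H. \tag{S3}
$$

Thus (S1) holds, and the suboptimality is at most $2H\rho\le L/\sqrt N$. ∎

## S2 Proof of Theorem 2

Privacy was shown in S1. Since $\alpha_R\ge1$, the bound is trivial if $n<L_1^2$, so assume $n\ge L_1^2$. Then $e_0\le1$ and $L_1\Psi(e)\le e$ for $e\le1$. Hence $e_t$ is nonincreasing.

Work on the event of Lemma S1. For all $j$ and $h$,

$$
\|\widehat\Sigma_h^j-\Sigma_h^j\|\le\frac{2L_0}{\sqrt n},\qquad\|\widehat\Sigma_h^j\|\le2,\qquad\|(\widehat\Sigma_h^j)^{-1}\|\le2\kappa,\qquad\|\bar\Sigma_h^{-1}\|\le2\kappa. \tag{S4}
$$

We show by induction on $t$ that $u^{k,t}$ satisfies (S1) with $\rho=\rho_t$ at every site. For $t=0$, repeat (S3) with $2L_0/\sqrt n$ in place of $L_0/\sqrt N$.

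Let $t\ge1$, fix $k$ and $h$, and assume the premise of (S1) for $w=u_{h+1}^{k,t}$. Write

$$
p=e_{t-1}^\gamma,\qquad\Delta_j=\Delta(\cdot\,;w,\pi_{h+1}^j),\qquad v_j=v_h(w,\pi_{h+1}^j),\qquad c=\frac1K\sum_j\Sigma_h^jv_j .
$$

**Size of the remainder.** If $h=H$, then $\Delta_j=0$. Otherwise, both $w$ and $u_{h+1}^{j,t-1}$ lie within $\rho_{t-1}$ of $w_{h+1}^*$ in $|\cdot|_\phi$, so $0\le\Delta_j\le4\rho_{t-1}$. Where $\operatorname{gap}_{h+1}>2\rho_{t-1}$, all these vectors select the optimal action, and every $\Delta_j$ vanishes. By (A2), the remaining states have probability at most $p$. The second identity in (2) gives

$$
\|v_j\|\le4\kappa\rho_{t-1}p,\qquad\|c\|\le4\kappa\rho_{t-1}p .
$$

**Error of the correction.** If $p<1/n$, then $\widehat c=0$, and the last display bounds the error.

Suppose $p\ge1/n$. By (S4), the query defining $\widehat c$ has norm at most $16\kappa\rho_{t-1}$, so it is not clipped. It is nonzero with probability at most $p$. By Lemma S1 and (2), $\widehat c$ lies within $32\kappa L_0\rho_{t-1}\sqrt{p/n}$ of

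$$
\frac1K\sum_j\widehat\Sigma_h^j(\widehat\Sigma_h^k)^{-1}\Sigma_h^kv_j .
$$

By (S4), $\|\widehat\Sigma_h^j(\widehat\Sigma_h^k)^{-1}\Sigma_h^k-\Sigma_h^j\|\le10\kappa L_0/\sqrt n$. The displayed vector is therefore within $40\kappa^2L_0\rho_{t-1}p/\sqrt n$ of $c$. In both cases,

$$
\|\widehat c-c\|\le72\kappa^2L_0\,\rho_{t-1}\min\{p,\sqrt{p/n}\}=72\kappa^2L_0\,\frac{\Psi(e_{t-1})}{2M}.
$$

**Error of the backup.** Let $\Sigma_h$, $b_h$ and $J_h$ be the averages over $j$ of $\Sigma_h^j$, $b_h^j$ and $J_h^j(\pi_{h+1}^j)$. By (2), $\Sigma_hT_hw=b_h+J_hw+c$. Hence

$$
u_h^{k,t}-T_hw=\bar\Sigma_h^{-1}\big\{(\bar b_h-b_h)+(\bar J_h-J_h)w+(\Sigma_h-\bar\Sigma_h)T_hw+(\widehat c-c)\big\}.
$$

Lemma S1 and (S2) give

$$
\|u_h^{k,t}-T_hw\|\le2\kappa\Big\{\frac{5H\sqrt\kappa\,L_0}{\sqrt N}+\|\widehat c-c\|\Big\}. \tag{S5}
$$

By the choice of $L_1$, this is at most $e_t/(2MH)=\rho_t/H$, which completes the induction.

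**The rate.** We claim that $e_t\le\max\{L_1^{\beta_t}n^{-\alpha_t},L_1N^{-1/2}\}$, with $\beta_t$ as in Lemma S2. This holds for $t=0$. If $e_{t-1}$ is at most the first term, the claim for $t$ follows from Lemma S2. If it is at most the second, use $e_t\le e_{t-1}$. Since $\beta_R\le6\alpha_R$ and $\alpha_R\ge1$, the suboptimality is at most

$$
2H\rho_R\le He_R\le L/\sqrt N+(L/n)^{\alpha_R}.\qquad∎
$$

## S3 Proof of Theorem 3

**Step 1: the instance.** A state is $x=(y,z)\in\{-1,0,1\}\times\{\pm1\}^{d-3}$. The actions are $a=\pm1$, and

$$
\phi(x,a)=(1,\ a,\ ay,\ az)/\sqrt d .
$$

Let $\ell$ be the largest integer with $\ell\equiv1\pmod4$ and $\ell\le(d-3)/2$. Draw a sign $\sigma$ and $\ell$-element sets $S_2,\dots,S_{R+1}\subseteq[d-3]$, independently and uniformly. These are the *keys*. Each set has at least $2^\ell$ possible values. Put

$$
\chi_S(z)=\prod_{i\in S}z_i,\qquad\psi_1\equiv\sigma,\qquad\psi_h(z)=\tfrac12+\sum_{i\in S_h}z_i\quad(2\le h\le R+1).
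$$

Then $1/2\le|\psi_h|\le d$. For uniform $z$ and $h\ge2$, Lemma S3 shows that $\vartheta=\mathbb E[\chi_{S_h}(z)|\psi_h(z)|]$ depends only on $\ell$ and lies in $[1/d,1/2]$.

Let $\lambda=1/(64dH^2)$, $s_{R+1}=\lambda/\sqrt n$ and $\eta_{R+1}=s_{R+1}/4$. For $h=R,\dots,1$, define

$$
p_{h+1}=\tfrac12\eta_{h+1}^\gamma,\qquad s_h=\lambda\min\{1,(np_{h+1})^{-1/2}\},\qquad\eta_h=\vartheta s_hp_{h+1}\eta_{h+1}.
$$

Set $p_1=1/2$, and set $p_h$, $\eta_h$ and $\psi_h$ to zero for $h>R+1$. The numbers $p_h,s_h,\eta_h$ do not depend on the keys. Let $\nu_h$ be the law under which $z$ is uniform and, independently, $y$ is symmetric with $\mathbb P(y=0)=p_h$.

The initial law is $\nu_1$. For $h\le R$, the transitions are

$$
\mathbb P_h(x'\mid x,a)=\nu_{h+1}(x')\big[1+s_h\,a\,\psi_h(z)\,\mathbf 1\{y'=0\}\,\chi_{S_{h+1}}(z')\big].
$$

For $h>R$, the next state is drawn from $\nu_{h+1}$. The reward is $\frac12+\frac14ay$, except that at step $R+1$ we add $\frac14\zeta$, where $\zeta=\pm1$ has conditional mean $s_{R+1}a\psi_{R+1}(z)$. Since $a\psi_h(z)$ is linear in $\phi$, this is a linear MDP.

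**Step 2: assumptions and signal size.** Backward induction gives, for constants $c_h$,

$$
Q_h^*(x,a)=c_h+a\{y/4+\eta_h\psi_h(z)\}.
$$

Indeed, $V_{h+1}^*=c_{h+1}+|y/4+\eta_{h+1}\psi_{h+1}|$. Under $\nu_{h+1}$, its inner product with $\mathbf 1\{y=0\}\chi_{S_{h+1}}$ is $p_{h+1}\eta_{h+1}\vartheta$.

With uniformly random actions, $x_h$ has law $\nu_h$. So $\Sigma_h^k=d^{-1}\operatorname{diag}(1,1,1-p_h,1,\dots,1)$, and (A1) holds.

For (A2), the gap is at least $1/4$ when $y\ne0$ and at least $\eta_h$ when $y=0$. For $h\ge2$ and $u<1/4$, the probability of a gap at most $u$ is thus at most $p_h\mathbf 1\{\eta_h\le u\}\le u^\gamma$. For $u\ge1/4$, we have $(Mu)^\gamma\ge1$.

Let $L_2=(16dH)^2$. The definitions give $\eta_{R+1}\ge n^{-1/2}/L_2$ and $\eta_h\ge\Psi(\eta_{h+1})/L_2$. By Lemma S2,

$$
\eta_1\ge L_2^{-\beta_R}n^{-\alpha_R}\ge(L'n)^{-\alpha_R}. \tag{S6}
$$

**Step 3: truncated laws.** Let $P_0$ be the trajectory law under which the states $x_h\sim\nu_h$, the uniform actions and a uniform sign $\zeta$ are independent. Write $\mathbb E_0$ for expectation under $P_0$ or its powers. Define

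$$
f_h=s_ha_h\psi_h(z_h)\mathbf 1\{y_{h+1}=0\}\chi_{S_{h+1}}(z_{h+1})\quad(h\le R),\qquad f_{R+1}=s_{R+1}a_{R+1}\psi_{R+1}(z_{R+1})\zeta .
$$

Let $\bar\lambda=\lambda d=1/(64H^2)$, and let $\mathcal F_h$ be the history up to $(x_h,a_h)$. Then

$$
s_h\le\lambda,\qquad|f_h|\le\bar\lambda,\qquad\mathbb E_0[f_h\mid\mathcal F_h]=0,\qquad\mathbb E_0[f_h^2\mid\mathcal F_h]\le\bar\lambda^2/n. \tag{S7}
$$

For $1\le j\le R+2$, let $P^j$ have density $\prod_{h=j}^{R+1}(1+f_h)$ with respect to $P_0$. The true law is $P^1$. For $j\ge2$, the law $P^j$ depends only on $S_j,\dots,S_{R+1}$. In particular, $P^2$ does not depend on $\sigma$.

**Step 4: one key per round.** We include $\mathcal D_1$ in $\Pi_0$ and use privacy only at sites $k\ge2$. In this step, $\mathcal D_1$ is drawn from $(P^2)^{\otimes n}$.

There are finitely many possible datasets, so each message kernel has a density with respect to its average over datasets. Sums over messages below denote integrals against these averages.

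Fix the keys and a transcript $\mathbf m_t$ of $t$ rounds. For $k\ge2$, multiply the densities of the $t$ messages of site $k$ and average over $\mathcal D_k\sim(P^j)^{\otimes n}$. Call the result $A_k^j(\mathbf m_t)$. Let $A_1(\mathbf m_t)$ be the probability of $\mathbf m_0$ times the densities of the messages of site 1.

If each site $k\ge2$ draws its data from $P^{j(k)}$, then $\Pi_t$ has density $A_1\prod_{k\ge2}A_k^{j(k)}$. Among the messages of round $t$, the factor $A_k^j(\mathbf m_t)$ depends only on the message $m_{k,t}$ of site $k$. Summing over that message gives $A_k^j(\mathbf m_{t-1})$. The same holds for $A_1$.

Let $j_t=R+2-t$, and define

$$
B_k(\mathbf m_t)=\min_{j\le j_t}A_k^j(\mathbf m_t),\qquad Z_t=\mathbb E_{\rm keys}\sum_{\mathbf m_t}A_1(\mathbf m_t)\prod_{k\ge2}B_k(\mathbf m_t).
$$

Thus $Z_0=1$, and $Z_t$ is a lower bound on the expected common mass of the transcript laws generated by $P^1,\dots,P^{j_t}$. Put

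$$
E_k(\mathbf m_{t-1})=\sum_{j<j_t}\ \sum_{m_{k,t}}\big|A_k^j(\mathbf m_t)-A_k^{j+1}(\mathbf m_t)\big| .
$$

By telescoping,

$$
\sum_{m_{k,t}}B_k(\mathbf m_t)\ \ge\ A_k^{j_t}(\mathbf m_{t-1})-E_k(\mathbf m_{t-1})\ \ge\ B_k(\mathbf m_{t-1})-E_k(\mathbf m_{t-1}).
$$

For nonnegative numbers, $\prod_k(B_k-E_k)_+\ge\prod_kB_k-\sum_kE_k\prod_{l\ne k}B_l$. Also, $B_l(\mathbf m_{t-1})\le A_l^{j_t+1}(\mathbf m_{t-1})$ because $j_{t-1}=j_t+1$. Therefore

$$
Z_{t-1}-Z_t\le\sum_{k\ge2}\mathbb E_{\rm keys}\sum_{\mathbf m_{t-1}}A_1\,E_k\prod_{l\ne1,k}A_l^{j_t+1}.
$$

Expand $E_k$ as a sum over $j<j_t$. The term $(k,j)$ is the expected $L^1$ distance between two laws of $\Pi_t$. Site $k$ draws from $P^j$ in one and from $P^{j+1}$ in the other. In both, the sites $l\ne1,k$ draw from $P^{j_t+1}$, which does not depend on $S_{j+1}$.

Lemma S4 bounds each such term. There are at most $H^2$ pairs $(t,j)$, so

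$$
1-Z_R\le NH^2\Big(\frac{\delta\bar\lambda}{\sqrt n}+\sqrt2\,d\,e^\varepsilon2^{-\ell/2}\Big)\le\frac1{64}+\frac1{64}.
$$

The last inequality uses (3), the bound $\ell\ge(d-11)/2$, and a large enough $C_0$.

**Step 5: conclusion.** Since $j_R=2$, replacing $P^1$ by $P^2$ at all sites $k\ge2$ changes the law of $\Pi_R$ by at most $1-Z_R\le2/64$ in expected total variation.

It remains to account for site 1. By (S7), $\chi^2(P^1\|P^2)=\mathbb E_{P^2}f_1^2\le\bar\lambda^2/n$. The two laws of $\mathcal D_1$ therefore differ by at most $\frac12(e^{\bar\lambda^2}-1)^{1/2}\le1/64$ in total variation.

If all sites draw from $P^2$, then $\widehat\pi$ is independent of $\sigma$. Under the true law, it follows that at an initial state with $y=0$, the policy chooses $-\sigma$ with probability at least $1/2-3/64\ge1/4$. Such states have probability $1/2$, and this choice loses $2\eta_1$. Hence $\mathbb E\operatorname{SubOpt}(\widehat\pi)\ge\eta_1/4$ on average over the keys, and (S6) gives the second bound of the theorem.

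For the first bound, use the construction with $R=0$, taking $s_1=1/(4\sqrt N)$ and $\eta_1=s_1/4$. The pooled data have $\chi^2$-divergence at most $e^{1/16}-1$ from $P_0^{\otimes N}$, and hence total variation below $1/4$. The same decision argument gives a loss of at least $\eta_1/4=1/(64\sqrt N)$ for any procedure. ∎

## S4 Proof of Proposition 1

Take $\gamma=0$, so that (A2) is void, and let $\rho=L_1\rho_0/\sqrt K$. If $\rho\ge\rho_0$, output the greedy policy of Algorithm 1.

Otherwise, each site $j$ publishes a transition $(x_h^j,a_h^j,x_{h+1}^j)$ for each $h$, taken from $H$ distinct unused trajectories. Run one round of Algorithm 2 with

$$
\widehat c=\frac1K\sum_j\phi(x_h^j,a_h^j)\,\Delta(x_{h+1}^j;w,\pi_{h+1}^j).
$$

The vector $w$ and the rules $\pi^j$ do not depend on the transitions published for step $h$. Given $w$ and these rules, the summands are independent, and $\widehat c$ has mean $c$ by (2). Under the premise of (S1), each summand has norm at most $4\rho_0$.

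By Hoeffding's inequality, $\|\widehat c-c\|\le4L_0\rho_0/\sqrt K$ for all $h$, outside an event of probability $\xi$. Then (S5) is at most $\rho/H$, so (S1) holds. In either case, the suboptimality is at most $2H\rho\le L/\sqrt N$. ∎

## S5 Proof of Theorem 4

Let $a_\circ=\max\{\sqrt{2d/\kappa},n^{-1/2}\}\le1$. Modify the instance of S3 as follows. The actions are doses $\{\pm1,\pm a_\circ\}$, and every site chooses $\pm a_\circ$ uniformly. For $h\le R+1$, set $p_h=1/2$ and $s_h=\lambda/(a_\circ\sqrt n)$. Keep the formulas for $\eta_h$.

Then $\Sigma_h^k\succeq a_\circ^2I_d/(2d)\succeq\kappa^{-1}I_d$. The formula for $Q_h^*$ is unchanged, since the maximum is attained at $a=\pm1$. Consequently

$$
\eta_1\ge(L_2\,a_\circ\sqrt n)^{-(R+1)},\qquad (a_\circ^2n)^{-1}=\min\{1,\kappa/(2dn)\}.
$$

On the observed trajectories, $|f_h|\le\bar\lambda/\sqrt n$, so (S7) holds. Steps 4 and 5 of S3 now show that, at an initial state with $y=0$, the chosen action has sign $-\sigma$ with probability at least $1/4$. Such an action loses at least $\eta_1$, so the risk is at least $\eta_1/8$. ∎

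## S6 Technical Lemmas

**Lemma S1 (Concentration of private means).** *With probability at least $1-\xi$, the following hold throughout either protocol. Here expectations and probabilities refer to the clipped query, given all earlier outputs.*

1. *A private mean with radius $B$, whose query is nonzero with probability $p$, lies within $L_0B(\sqrt{p/n}+1/n)$ of its expectation.*
2. *An average over the $K$ sites of private means with radius $B$ lies within $L_0B/\sqrt N$ of its expectation.*

*Proof.* Given the earlier outputs, the queries are fixed and the unused blocks are independent. Each entry of a query is bounded by $B$ and has variance at most $pB^2$. Let $\iota=\log(2dHN/\xi)$.

Bernstein's inequality and the Gaussian tail bound give an entrywise error $O(B\sqrt{p\iota/n_0}+B\varsigma\iota/n_0)$. For an average over sites, Hoeffding's inequality and the Gaussian tail bound give $O(B\varsigma\sqrt{\iota/(Kn_0)})$. There are at most $d^2$ entries per query and at most $10H^2K$ means and averages. A union bound and $n_0\ge n/(10H^2)$ finish the proof. ∎

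**Lemma S2 (Exponents).** *Let $\beta_0=1$ and $\beta_{t+1}=(1+\gamma)\beta_t+1$. The function $\Psi$ is increasing, and for $D\ge1$,*

$$
D\,\Psi(D^{\beta_t}n^{-\alpha_t})\le D^{\beta_{t+1}}n^{-\alpha_{t+1}},\qquad D^{-1}\Psi(D^{-\beta_t}n^{-\alpha_t})\ge D^{-\beta_{t+1}}n^{-\alpha_{t+1}}.
$$

*Moreover, $\beta_t\le6\alpha_t$ for all $t$.*

*Proof.* The two inequalities follow from $\Psi(n^{-\alpha_t})=n^{-\alpha_{t+1}}$ and $\Psi(De)\le D^{1+\gamma}\Psi(e)$.

While $\gamma\alpha_t\le1/2$, recursion (1) gives $\alpha_{t+1}\ge(1+\gamma)\alpha_t+1/4$, which preserves $\beta_t\le4\alpha_t$. Let $t_0$ be the first index with $\gamma\alpha_{t_0}>1/2$, if there is one. Since $\alpha_{t+1}\ge(1+\gamma)\alpha_t$, we have $\beta_{t+1}/\alpha_{t+1}\le\beta_t/\alpha_t+1/\alpha_{t+1}$. For $t\ge t_0$, it follows that

$$
\frac{\beta_t}{\alpha_t}\le4+\frac1{\alpha_{t_0}}\sum_{i\ge1}(1+\gamma)^{-i}=4+\frac1{\gamma\alpha_{t_0}}\le6.\qquad∎
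$$

**Lemma S3 (Correlation with a parity).** *In S3, $\vartheta=2^{-\ell}\binom{\ell-1}{(\ell-1)/2}\in[1/d,1/2]$.*

*Proof.* This is the classical computation for the majority function. The sum $Y=\sum_{i\in S}z_i$ is odd, so $|Y+\frac12|=|Y|+\frac12\operatorname{sgn}Y$. The symmetry $z\mapsto-z$ gives $\mathbb E[\chi_S|Y|]=0$.

Fix $i\in S$ and let $Y'=Y-z_i$. Averaging $z_i\operatorname{sgn}Y$ over $z_i$ gives $\mathbf 1\{Y'=0\}$. On that event, the other coordinates in $S$ have product $(-1)^{(\ell-1)/2}=1$. Thus $\vartheta=\frac12\mathbb P(Y'=0)$. Zero is the most likely of the $\ell$ values of $Y'$, so $\vartheta\ge1/(2\ell)\ge1/d$. ∎

**Lemma S4 (A private site cannot use an unknown key).** *In the setting of S3, fix $k\ge2$, $j\le R$ and $t\le R$. Let site 1 draw from $P^2$, and let the sites $l\ne1,k$ draw from a law that does not depend on $S_{j+1}$. Let $\mathcal L^j$ and $\mathcal L^{j+1}$ be the laws of $\Pi_t$ when site $k$ draws from $P^j$ and $P^{j+1}$, respectively. Then*

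$$
\mathbb E_{\rm keys}\|\mathcal L^j-\mathcal L^{j+1}\|_1\le n\Big(\frac{\delta\bar\lambda}{\sqrt n}+\sqrt2\,d\,e^\varepsilon2^{-\ell/2}\Big).
$$

*Proof.* Fix all keys except $S=S_{j+1}$. The densities of $P^j$ and $P^{j+1}$ differ by

$$
g_S=f_j\prod_{h>j}(1+f_h).
$$

By (S7), $\mathbb E_0|g_S|=\mathbb E_0|f_j|\le\bar\lambda/\sqrt n$.

*Orthogonality.* The key $S$ enters $g_S$ only through $\chi_S$ in $f_j$ and through $\psi_{j+1}$ in $f_{j+1}$. Expanding $\psi_{j+1}$ gives

$$
g_S=\chi_S(z_{j+1})\Big(G_0+\sum_{i\in S}G_i\Big),
$$

where the functions $G_0,\dots,G_{d-3}$ do not depend on $S$. By (S7), they are bounded by $1$.

The functions $\chi_S(z_{j+1})$ are orthonormal under $P_0$. Let $\varphi$ be any function that does not depend on $S$. Bessel's inequality gives $\sum_S(\mathbb E_0[\chi_SG_i\varphi])^2\le\|\varphi\|_\infty^2$ for each $i$. By Minkowski's inequality,

$$
\mathbb E_S\big(\mathbb E_0[g_S\varphi]\big)^2\le d^2\,2^{-\ell}\,\|\varphi\|_\infty^2. \tag{S8}
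$$

*One trajectory.* Change the trajectories of site $k$ from $P^j$ to $P^{j+1}$ one at a time. Consider one such change. Call the changing trajectory $\tau$, and let $W$ consist of $\mathcal D_1$ and the other $n-1$ trajectories of site $k$.

Let $q(\mathbf m\mid W,\tau)$ be the density of $\Pi_t$ after averaging over the remaining sites. This kernel does not depend on $S$. It is $(\varepsilon,\delta)$-private in $\tau$, because privacy is preserved by averaging.

Fix any trajectory $\tau^\circ$ and put $\bar q(\mathbf m)=q(\mathbf m\mid W,\tau^\circ)$. Write

$$
\min\{q(\mathbf m\mid W,\tau),\,e^\varepsilon\bar q(\mathbf m)\}=\bar q(\mathbf m)\,\varphi_{\mathbf m}(\tau),\qquad0\le\varphi_{\mathbf m}\le e^\varepsilon .
$$

By privacy, this truncation removes total mass at most $\delta$ for each $\tau$. Given $W$, the $L^1$ distance caused by the change is therefore

$$
\sum_{\mathbf m}\big|\mathbb E_0[g_S(\tau)\,q(\mathbf m\mid W,\tau)]\big|\le\frac{\delta\bar\lambda}{\sqrt n}+U_S(W),\qquad U_S(W)=\sum_{\mathbf m}\bar q(\mathbf m)\big|\mathbb E_0[g_S\varphi_{\mathbf m}]\big| .
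$$

Jensen's inequality and (S8) give $\mathbb E_SU_S(W)^2\le d^2e^{2\varepsilon}2^{-\ell}$ for every fixed $W$.

*The other trajectories.* The law of $W$ depends on $S$. Let $D_S$ be its density with respect to $P_0^{\otimes(2n-1)}$. By (S7) and successive conditioning,

$$
\mathbb E_0D_S^2\le(1+\bar\lambda^2/n)^{2nH}\le2 .
$$

The Cauchy–Schwarz inequality yields $\mathbb E_S\mathbb E_0[D_SU_S]\le\sqrt2\,d\,e^\varepsilon2^{-\ell/2}$. Summing over the $n$ changes proves the lemma. ∎
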